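\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\op}{\operatorname{op}}
\newcommand{\Fop}{\operatorname{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{Sharp Corruption Thresholds for Robust Gaussian Graph Matching, Attained in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
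In this paper, we determine how large a principal minor an adversary must corrupt to hide the vertex correspondence between two correlated Gaussian Wigner matrices. The correlation $\rho\in(0,1)$ is any constant, and the adversary overwrites an $\epsilon n\times\epsilon n$ principal minor of each matrix after seeing both. We prove that exact recovery is possible if and only if
\[
\epsilon<\frac{\arcsin\rho}{2\pi}\,.
\]
Moreover, recovery up to a bounded number of errors is possible if and only if $\epsilon<\frac14$, and a list of polynomial size containing the correspondence can be found if and only if $\epsilon<\frac12$. One deterministic polynomial-time algorithm attains all three thresholds. This improves a theorem of Li \cite{Li25}, which requires $\epsilon=o((\log n)^{-20})$, and settles the question of the optimal corruption scale posed there. The algorithm applies a spectral filter to a reweighted Kronecker product of the two matrices and then runs a tournament among the resulting candidates.
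\end{abstract}

\section{Introduction}

This paper concerns the recovery of a hidden vertex correspondence from two correlated weighted graphs, part of which has been rewritten by an adversary. We begin with the uncorrupted model.

\begin{defn}[Correlated Gaussian Wigner model]\label{def-model}
Let $\rho\in(0,1)$ and let $\pi_*$ be a permutation of $[n]=\{1,\ldots,n\}$. Under the law $\PP_{\pi_*}$, the $n\times n$ matrices $A,B$ are symmetric with zero diagonal, and the pairs $(A_{u,w},B_{\pi_*(u),\pi_*(w)})$, $u<w$, are independent standard bivariate normal vectors with correlation $\rho$.
\end{defn}

Ding and Li \cite{DL25} showed that $\pi_*$ can be computed from $(A,B)$ in polynomial time for every constant $\rho$. Li \cite{Li25} studied whether this survives perturbations of the following kind.

\begin{defn}[Principal minor corruption]\label{def-corruption}
A pair of symmetric matrices $(A',B')$ is an $\epsilon$-corruption of $(A,B)$ if there are sets $Q,R\subset[n]$ with $|Q|,|R|\le\epsilon n$ such that $A'-A$ vanishes outside $Q\times Q$ and $B'-B$ vanishes outside $R\times R$. An $\epsilon$-adversary is a rule, possibly randomized, that sees $(\pi_*,A,B)$ and returns an $\epsilon$-corruption of $(A,B)$.
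\end{defn}

Showing $\pi_*$ to the adversary gives it no extra power, since it could compute $\pi_*$ from $(A,B)$ with probability $1-o(1)$. The main theorem of \cite{Li25} gives exact recovery in polynomial time when $\epsilon=o((\log n)^{-20})$. That paper asks for the optimal corruption scale, and in particular whether a small constant $\epsilon$ can be tolerated. We show that the breakdown point is exactly
\begin{equation}\label{eq-threshold}
\epsilon_*=\epsilon_*(\rho)=\frac{\arcsin\rho}{2\pi}\in\big(0,\tfrac14\big)\,,
\end{equation}
and we locate two further thresholds beyond it. Write $\dist(\pi,\sigma)=\#\{u:\pi(u)\ne\sigma(u)\}$.

\begin{thm}\label{thm-main}
Fix $\rho\in(0,1)$ and $\epsilon\in[0,\frac12)$. There is a deterministic algorithm (Algorithm~\ref{alg-main}) with running time $O(n^C)$, where $C=O(\rho^{-12}(1-2\epsilon)^{-8})$, that maps $(A',B')$ to a list $\mathcal L$ of permutations and a permutation $\widehat\pi$. For every $\pi_*$, with probability $1-o(1)$ over $(A,B)$, the following hold for all $\epsilon$-corruptions $(A',B')$ simultaneously.
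\begin{enumerate}
\item[(1)] If $\epsilon<\epsilon_*(\rho)$, then $\widehat\pi=\pi_*$.
\item[(2)] If $\epsilon<\frac14$, then $\dist(\widehat\pi,\pi_*)\le d_0:=256\rho^{-2}\log\frac{8}{1-4\epsilon}$.
\item[(3)] In all cases, $\pi_*\in\mathcal L$.
\end{enumerate}
\end{thm}

None of the three ranges can be enlarged, even with unlimited computation.

\begin{thm}\label{thm-lower}
Fix $\rho\in(0,1)$, $\epsilon\in(0,1)$ and an integer $k\ge1$, and let $\pi_*$ be uniformly random. In each case below there is an $\epsilon$-adversary against which the conclusion holds for every estimator based on $(A',B')$.
\begin{enumerate}
\item[(1)] If $\epsilon\ge\epsilon_*(\rho)$, then $\PP(\widehat\pi\ne\pi_*)\ge\frac14-o(1)$. If $\epsilon>\epsilon_*(\rho)$, the bound improves to $\frac12-o(1)$.
\item[(2)] If $\epsilon\ge\frac14$, then $\PP(\dist(\widehat\pi,\pi_*)\ge k)\ge\frac12-o(1)$. If $\epsilon>\frac14$, this also holds for $k=\lfloor(4\epsilon-1)n/6\rfloor-1$.
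\item[(3)] If $\epsilon\ge\frac12$, then a list of at most $n^k$ permutations contains $\pi_*$ with probability $o(1)$.
\end{enumerate}
\end{thm}

Thus, at constant correlation, none of the three tasks has an information-computation gap. For example, at $\rho=\frac12$ exact recovery is possible precisely for $\epsilon<\frac1{12}$. The theorem of \cite{Li25} follows from Theorem~\ref{thm-main}(1) applied with $\epsilon=\epsilon_*/2$.

\subsection{Related works}

{\em Random graph matching.} Without corruption, the information-theoretic threshold of the Gaussian model was found in \cite{Gan22,WXY22}. Algorithms for Gaussian or Erd\H{o}s-R\'enyi models have been built from subgraph counts \cite{BCL+19,MWXY23}, degree profiles \cite{DMWX21} and eigenvectors \cite{FMWX23}. Ding and Li \cite{DL25,DL23} reached every constant correlation in polynomial time, and we use their idea of trying all choices of a constant number of matched pairs, called seeds. Huang, Jiao, Li and Li \cite{HJLL26} recently amplified such seeds by counting paths decorated with edges to the seeds. Powers of our operator \eqref{eq-T} expand into similarly decorated walks, so the source of signal is the same. Our rounding uses the classical fact that logarithmically many seeds reduce matching to linear assignment \cite{LFP14}.

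{\em Robust algorithms.} The closest work is \cite{Li25}, whose guarantee is the strongest we know of in the literature for Definition~\ref{def-corruption}. It builds on the work of Ivkov and Schramm on approximate message passing under principal minor corruption \cite{IS24,IS25}, since extended to spiked models in \cite{IS26}. The analysis in \cite{Li25} compares the corrupted iteration with the clean one and loses a factor at every step, which forces $\epsilon\to0$. We make no such comparison. Ameen and Hajek \cite{AH23} let the adversary rewrite every edge at a corrupted vertex. Exact recovery is then impossible, and they prove partial recovery results for estimators that do not run in polynomial time.

We adapt three tools from robust statistics. Our cleaning step is a version of the spectral filter of \cite{DKK+19}, and plays the role of the cleaning in \cite{IS25,Li25}. Our final selection follows Birg\'e's construction of estimators from pairwise tests \cite{Bir06}. Our lower bounds use overlapping contamination neighborhoods, as in Huber's theory of robust tests \cite{Hub65}; an adversary that swaps rows also appears in \cite{AH23}.

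{\em Kronecker products and quantum expanders.} Reading an alignment from the top eigenvectors of a matrix indexed by pairs of vertices is the principle behind IsoRank \cite{SXB08} and EigenAlign \cite{FQM+20}. We analyze such a matrix through quantum expansion \cite{Has07}. Pisier \cite{Pis14} studied how well a quantum expander can correlate with another tuple of matrices. Lemma~\ref{lem-singular} is in that spirit, and its factorization and Cauchy-Schwarz step is standard in operator space theory.

\subsection{Notations}

We write $\mathfrak S_n$ for the permutations of $[n]$, and $D(\sigma)$ for the set of points moved by $\sigma$. At most $n^d$ permutations satisfy $|D(\sigma)|\le d$. Given a corruption, we fix $Q,R$ as in Definition~\ref{def-corruption} and put
\[
\mathsf C=[n]\setminus(Q\cup\pi_*^{-1}(R))\,,\qquad \alpha=1-2\epsilon\,,
\]
so that $|\mathsf C|\ge\alpha n$. Our analysis uses the corruption only through the fact that
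\begin{equation}\label{eq-rows}
A'_u=A_u\ \text{ for }u\notin Q\,,\qquad B'_v=B_v\ \text{ for }v\notin R\,,
\end{equation}
where $A_u$ denotes the $u$-th row of $A$, written as a column vector.

For matrices, $\langle X,Y\rangle=\tr(X^\top Y)$, and $\|X\|_{\Fop}$, $\|X\|_{\op}$ are the Frobenius and operator norms. The singular values are $s_1(X)\ge s_2(X)\ge\cdots$. Entrywise and Kronecker products are $X\circ Y$ and $X\otimes Y$, and we identify $X\otimes Y$ with the map $H\mapsto XHY^\top$. The identity and all-ones matrices are $\II$ and $\mathbb J$. For symmetric $X$, the matrix $X_+$ is obtained by replacing the negative eigenvalues by $0$. Thus $\tr X_+=\max_{0\preceq P\preceq\II}\tr(PX)$, which is monotone in the positive semidefinite order $\preceq$. We set $\sgn(0)=1$.

Throughout, $\rho$ and $\epsilon$ are fixed and $n$ is sufficiently large. As in \cite{Li25}, we count operations on real numbers and treat spectral decomposition as a polynomial-time primitive.

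\section{Algorithms and discussions}\label{sec-alg}

\subsection{Overview of our algorithm}

The algorithm first builds a list containing $\pi_*$, which needs only $\epsilon<\frac12$, and then chooses from the list. The thresholds $\epsilon_*$ and $\frac14$ enter only in this choice.

{\bf Step 1: Preprocessing.} We set some rows of $B'$ to zero so that its operator norm becomes $O(\sqrt n)$. Few uncorrupted rows are lost.

{\bf Step 2: Initialization.} We try all choices of $K$ seed pairs, where $K$ is a constant. Each choice gives a weak similarity score $M_{u,v}$ between the remaining vertices of the two graphs.

{\bf Step 3: Spectral subroutine.} We reweight the Kronecker product of the two matrices by these scores and filter its rows. The surviving large singular directions single out $O(n)$ pairs of vertices. For correct uncorrupted seeds, linearly many of these pairs are correct and uncorrupted.

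{\bf Step 4: Finishing and rounding.} We search these pairs for logarithmically many correct seeds and extend every attempt to a permutation. This gives $\mathcal L$. A tournament in which each vertex has one vote selects $\widehat\pi$.

\subsection{Preprocessing}\label{subsec-pre}

We use the constants
\begin{equation}\label{eq-constants}
\gamma=\frac{2\arcsin\rho}{\pi},\quad \lambda=\frac{16}{\alpha},\quad \kappa=\frac{\alpha\rho\gamma^2}{12},\quad \delta=\frac{\kappa^2}{144\lambda^2},\quad r=\delta^{-2},\quad K=\lceil400\delta^{-2}\rceil\,.
\end{equation}
Note that $K=O(\rho^{-12}\alpha^{-8})$. The following procedure will be used twice.

\begin{algorithm}[ht]
\caption{Spectral Filter}\label{alg-filter}
\begin{algorithmic}[1]
\STATE {\bf Input}: a family $(G_u)$ of at most $n$ positive semidefinite matrices, and a budget $\theta\ge0$.
\STATE Set $a_u=1$ for all $u$. Below, $Z$ always denotes $(\lambda^{-1}\sum_ua_uG_u-\II)_+$.
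\WHILE{$\tr Z>\theta$}
\STATE Let $P$ be the orthogonal projection onto the range of $Z$, and let $c_u=\tr(PG_u)$.
\STATE With $c_{\max}=\max\{c_u:a_u>0\}$, replace each $a_u$ by $a_u(1-c_u/c_{\max})$.
\ENDWHILE
\STATE {\bf Output}: $W=\{u:a_u\ge\frac12\}$ and $Z$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem-filter}
Algorithm~\ref{alg-filter} stops within $n$ rounds, and its output satisfies
\[
Z\succeq0\,,\qquad\tr Z\le\theta\,,\qquad\sum_{u\in W}G_u\preceq2\lambda(\II+Z)\,.
\]
Moreover, $|S\setminus W|\le\alpha n/8$ for every index set $S$ with $\tr(\sum_{u\in S}G_u-\II)_+\le\theta$.
\end{lemma}

The proof is in Section~\ref{app-filter}. We run the filter on $G_v=B'_v(B'_v)^\top/(9n)$, $v\in[n]$, with budget $0$, and call the output set $W_B$. Let $\widehat B$ be $B'$ with the rows outside $W_B$ set to zero. We do not zero the corresponding columns. By Lemma~\ref{lem-filter},
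\begin{equation}\label{eq-Bhat}
\|\widehat B\|_{\op}^2\le18\lambda n\,.
\end{equation}

\subsection{Initialization}

Let $\mathsf U=(u_1,\ldots,u_K)$ and $\mathsf V=(v_1,\ldots,v_K)$ be sequences of distinct vertices. Put $I=[n]\setminus\mathsf U$ and $J=[n]\setminus\mathsf V$, and define
\begin{equation}\label{eq-M}
M_{u,v}=\frac1K\sum_{i=1}^K\sgn(A'_{u_i,u})\sgn(B'_{v_i,v})\qquad\text{for }u\in I,\ v\in J\,.
\end{equation}
We call $(\mathsf U,\mathsf V)$ a \emph{good pair} if $u_i\in\mathsf C$ and $v_i=\pi_*(u_i)$ for all $i$. Good pairs exist because $|\mathsf C|\ge\alpha n$. For a good pair, \eqref{eq-rows} shows that no entry of $M$ is affected by the corruption.

\subsection{Spectral subroutine}\label{subsec-spectral}

Let $T$ be the matrix with rows and columns indexed by $I\times J$ given by
\begin{equation}\label{eq-T}
T_{(u,v),(w,z)}=\frac1n\,M_{u,v}\,A'_{u,w}\,\widehat B_{v,z}\,M_{w,z}\,.
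\end{equation}
For $u\in I$, let $T_{[u]}$ be the submatrix formed by the rows $(u,v)$, $v\in J$. We run Algorithm~\ref{alg-filter} with budget $r$ on
\begin{equation}\label{eq-G}
G_u=\frac{T_{[u]}^\top T_{[u]}}{36\lambda\delta}\,,\qquad u\in I\,,
\end{equation}
and denote the output by $(W_A,Z)$. The set of candidate pairs is
\begin{equation}\label{eq-Lambda}
\Lambda=\Lambda(\mathsf U,\mathsf V)=\big\{(u,v)\in I\times J:\ Z_{(u,v),(u,v)}\ge1/n\big\}\,.
\end{equation}
Since $Z\succeq0$ and $\tr Z\le r$, we always have $|\Lambda|\le rn$.

\begin{proposition}\label{prop-spectral}
With probability $1-o(1)$, for every $\epsilon$-corruption and every good pair,
\begin{equation}\label{eq-many}
\#\{u\in\mathsf C:(u,\pi_*(u))\in\Lambda\}\ge\alpha n/2\,.
\end{equation}
\end{proposition}

\subsection{Finishing and rounding}

For $\pi\in\mathfrak S_n$ and $W,D\subset[n]$, define the overlap
\[
\ov'_\pi(W,D)=\sum_{w\in W}\sum_{u\in D}A'_{w,u}B'_{\pi(w),\pi(u)}\,,
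\]
and define $\ov_\pi(W,D)$ in the same way from $(A,B)$. We write $w$ for $\{w\}$. By \eqref{eq-rows},
\begin{equation}\label{eq-ov-clean}
\ov'_\pi(w,D)=\ov_\pi(w,D)\qquad\text{whenever }w\notin Q\cup\pi^{-1}(R)\,.
\end{equation}
Set
\[
\ell=\lceil512\rho^{-2}\log n\rceil\,,\qquad b=\lceil4\ell/\alpha\rceil\,,\qquad d_1=\lceil2050\alpha^{-1}\rho^{-2}\rceil\,.
\]
Split $[n]$ into $\lceil n/b\rceil$ fixed intervals of length at most $b$, called blocks. A pair $(u,v)$ \emph{starts in} the block containing $u$.

\begin{algorithm}[ht]
\caption{Seeded List Matching}\label{alg-list}
\begin{algorithmic}[1]
\STATE {\bf Input}: $A',B'$ and a set $\Lambda\subset[n]^2$ with $|\Lambda|\le rn$.
\FOR{each block in which at most $8rb/\alpha$ pairs of $\Lambda$ start}
\FOR{each set of $\ell$ of these pairs that forms a partial matching}
\STATE Let $W$ be its domain. Solve a linear assignment problem to find a permutation $\sigma$ that extends the partial matching and maximizes $\ov'_\sigma(W,[n])$.
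\STATE Record all $\pi$ with $\dist(\pi,\sigma)\le d_1$.
\ENDFOR
\ENDFOR
\STATE {\bf Output}: the recorded permutations.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem-list}
With probability $1-o(1)$, for every $\epsilon$-corruption and every $\Lambda$ satisfying $|\Lambda|\le rn$ and \eqref{eq-many}, the output of Algorithm~\ref{alg-list} contains $\pi_*$.
\end{lemma}

The proof is in Section~\ref{app-list}. Let $\mathcal L$ be the union of the outputs over all $\Lambda(\mathsf U,\mathsf V)$. We compare its members as follows.

\begin{defn}\label{def-beats}
Let $\pi\ne\sigma$ and $D=\{u:\pi(u)\ne\sigma(u)\}$. When $|D|\le\sqrt n$, we say that $\pi$ beats $\sigma$ if
\[
\#\{w\in[n]:\ov'_\pi(w,D)>\ov'_\sigma(w,D)\}>n/2\,.
\]
When $|D|>\sqrt n$, we say that $\pi$ beats $\sigma$ if
\[
\#\{w\in[n]:\ov'_\pi(w,D)\ge\rho|D|/2\}>\#\{w\in[n]:\ov'_\sigma(w,D)\ge\rho|D|/2\}\,.
\]
No permutation beats itself.
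\end{defn}

Two permutations cannot beat each other. We let $\widehat\pi$ be any minimizer over $\pi\in\mathcal L$ of
\begin{equation}\label{eq-rad}
\operatorname{rad}(\pi)=\max\{\dist(\pi,\sigma):\sigma\in\mathcal L,\ \pi\text{ does not beat }\sigma\}\,,
\end{equation}
and choose $\widehat\pi$ arbitrarily if $\mathcal L$ is empty.

\begin{proposition}\label{prop-beats}
Let $\epsilon<\frac14$. With probability $1-o(1)$, for every $\epsilon$-corruption, $\pi_*$ beats all $\sigma\in\mathfrak S_n$ with $\dist(\sigma,\pi_*)>d_0$. If $\epsilon<\epsilon_*$, the same holds for all $\sigma\ne\pi_*$.
\end{proposition}

\subsection{Formal description of the algorithm and running time analysis}

Algorithm~\ref{alg-main} assembles the steps above.

\begin{algorithm}[ht]
\caption{Robust Matching by Filtering and Voting}\label{alg-main}
\begin{algorithmic}[1]
\STATE {\bf Input}: $A',B',\rho,\epsilon$.
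\STATE Compute $\widehat B$ as in Section~\ref{subsec-pre}, and set $\mathcal L=\emptyset$.
\FOR{all sequences $\mathsf U,\mathsf V$ of $K$ distinct vertices}
\STATE Compute $M$, $T$ and $\Lambda$ by \eqref{eq-M}--\eqref{eq-Lambda}.
\STATE Run Algorithm~\ref{alg-list} on $\Lambda$ and add its output to $\mathcal L$.
\ENDFOR
\STATE Select $\widehat\pi$ by minimizing \eqref{eq-rad}.
\STATE {\bf Output}: $\mathcal L$ and $\widehat\pi$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop-time}
On every input, Algorithm~\ref{alg-main} runs in time $n^{O(K)}$.
\end{proposition}

\begin{proof}
There are at most $n^{2K}$ choices of $(\mathsf U,\mathsf V)$. Each call of the filter takes at most $n$ rounds on matrices of order at most $n^2$. Since $b\le5\ell/\alpha$, the number of $\ell$-sets that Algorithm~\ref{alg-list} examines in one block is at most
\[
(40er/\alpha^2)^\ell=n^{O(\rho^{-2}\log(r/\alpha))}=n^{O(K)}\,.
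\]
Each costs one linear assignment and yields at most $n^{d_1}=n^{O(K)}$ permutations. Hence $|\mathcal L|\le n^{O(K)}$, and the selection takes $O(n^2|\mathcal L|^2)$ operations.
\end{proof}

\section{Analysis of the algorithm}\label{sec-analysis}

Except in the proof of Theorem~\ref{thm-lower}, we relabel the vertices of $B$ so that $\pi_*=\id$. This is harmless because our arguments allow ties to be broken arbitrarily. A good pair then has $\mathsf V=\mathsf U$ and $J=I$.

\subsection{Heuristics}

We first explain the ideas informally. Without corruption, the map $X\mapsto AXB/n$ has Rayleigh quotient about $\rho$ at $X=\II$, but this is hidden among $\Theta(n^2)$ eigenvalues of constant size. The weights $M_{u,v}$ are about $\gamma$ on true pairs and typically of order $K^{-1/2}$ on false pairs. Reweighting therefore keeps a signal of size about $\rho\gamma^2$ and shrinks the noise as $K$ grows.

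The shrinkage turns out to be a property of $A$ alone. Whatever matrix of norm $O(\sqrt n)$ replaces $B$, only boundedly many singular values stay large. Any further large singular values of $T$ must come from corrupted rows of $A'$, and the filter removes them at little cost to the other rows. For this reason $\epsilon$ need not be small.

To see where $\epsilon_*$ comes from, compare the identity with the transposition of $1$ and $2$. A third vertex $w$ favors the identity when
\[
(A_{w,1}-A_{w,2})(B_{w,1}-B_{w,2})>0\,,
\]
which has probability $\frac12+2\epsilon_*$. The adversary controls $\epsilon n$ votes through each matrix, so the majority is safe when $\epsilon<\epsilon_*$. We will show that among permutations close to the identity, none is harder to reject than a transposition.

\subsection{Proof of Theorem~\ref{thm-main}}

Proposition~\ref{prop-time} gives the running time. Proposition~\ref{prop-spectral} and Lemma~\ref{lem-list}, applied to a good pair, give Item (3). Now suppose that $\pi_*\in\mathcal L$ beats every permutation at distance more than $d$ from it. Then $\operatorname{rad}(\pi_*)\le d$. Any $\sigma\in\mathcal L$ with $\dist(\sigma,\pi_*)>d$ fails to beat $\pi_*$, so $\operatorname{rad}(\sigma)>d$. Hence $\dist(\widehat\pi,\pi_*)\le d$. By Proposition~\ref{prop-beats} we may take $d=0$ in Item (1) and $d=d_0$ in Item (2). It remains to prove Propositions~\ref{prop-spectral} and~\ref{prop-beats}.

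\subsection{Proof of Proposition~\ref{prop-spectral}}

We call a family $\mathcal A_1,\ldots,\mathcal A_m$ of real $N\times N$ matrices \emph{$\delta$-expanding} if, for all real $N\times N$ matrices $Y,Y'$,
\begin{equation}\label{eq-expanding}
\frac1m\sum_{i=1}^m\langle Y',\mathcal A_iY\mathcal A_i^\top\rangle\le\delta\|Y\|_{\Fop}\|Y'\|_{\Fop}+\frac{|\tr Y|\,|\tr Y'|}{N}\,.
\end{equation}
For a sequence $\mathsf U$, let $\Omega_i$ be the diagonal matrix with entries $\sgn(A_{u_i,u})$, $u\in I$, and put
\[
\mathcal A_{ij}=\frac{\Omega_iA_{I\times I}\Omega_j}{\sqrt n}\quad(i,j\in[K])\,,\qquad
\mu_u=\frac1K\sum_{i=1}^K\sgn(A_{u_i,u})\sgn(B_{u_i,u})\quad(u\in I)\,.
\]
The first lemma collects all the randomness we need. It does not involve the corruption.

\begin{lemma}\label{lem-clean}
With probability $1-o(1)$ the following hold.
\begin{enumerate}
\item[(1)] $\|B\|_{\op}\le3\sqrt n$ and $\|A\circ B-\rho\mathbb J\|_{\op}\le n^{0.9}$.
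\item[(2)] For every $\mathsf U$, the set $I_0=\{u\in I:\mu_u<\gamma/2\}$ has at most $\alpha n/8$ elements.
\item[(3)] For every $\mathsf U$, the family $(\mathcal A_{ij})_{i,j\in[K]}$ is $\delta$-expanding.
\end{enumerate}
\end{lemma}

The second lemma is deterministic, so it applies to matrices chosen by the adversary.

\begin{lemma}\label{lem-singular}
Let $\mathcal A_1,\ldots,\mathcal A_m$ be $\delta$-expanding, and let $\mathcal B_1,\ldots,\mathcal B_m$ be any real $N\times N$ matrices with $\|\mathcal B_i\|_{\op}\le\beta$. Then for $1\le k\le N^2$,
\[
s_k\Big(\frac1m\sum_{i=1}^m\mathcal A_i\otimes\mathcal B_i\Big)^2\le\beta^2\big(\delta+k^{-1/2}\big)\,.
\]
\end{lemma}

The proofs are in Sections~\ref{app-clean} and~\ref{app-singular}. We work on the event of Lemma~\ref{lem-clean}, and fix any corruption and any good pair.

We first show that both filters keep most uncorrupted rows. By \eqref{eq-rows},
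\[
\sum_{v\notin R}B'_v(B'_v)^\top\preceq B^2\preceq9n\II\,,
\]
so Lemma~\ref{lem-filter} gives
\begin{equation}\label{eq-WB}
|([n]\setminus R)\setminus W_B|\le\alpha n/8\,.
\end{equation}
Let $T^\circ$ be defined by \eqref{eq-T} with $A$ in place of $A'$, keeping $M$ and $\widehat B$. Let $\Omega'_i$ be the diagonal matrix with entries $\sgn(B_{u_i,v})$, $v\in I$. Since the pair is good,
\[
T^\circ=\frac1{K^2}\sum_{i,j}\mathcal A_{ij}\otimes\mathcal B_{ij}\,,\qquad\text{where }\mathcal B_{ij}=\frac{\Omega'_i\widehat B_{I\times I}\Omega'_j}{\sqrt n}\,.
\]
Lemma~\ref{lem-singular} and \eqref{eq-Bhat} yield $s_k(T^\circ)^2\le18\lambda(\delta+k^{-1/2})$. For $u\notin Q$ we have $T_{[u]}=T^\circ_{[u]}$. Hence the matrices \eqref{eq-G} satisfy
\[
\tr\Big(\sum_{u\in I\setminus Q}G_u-\II\Big)_+\le\sum_k\Big(\frac{s_k(T^\circ)^2}{36\lambda\delta}-1\Big)_+\le\sum_{k\le\delta^{-2}}\frac{1}{2\delta\sqrt k}\le\delta^{-2}=r\,.
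\]
Lemma~\ref{lem-filter} now gives
\begin{equation}\label{eq-WA}
|(I\setminus Q)\setminus W_A|\le\alpha n/8\,.
\end{equation}

Next we show that $Z$ has large diagonal entries at most true pairs. Put
\[
S_1=(\mathsf C\cap W_A\cap W_B)\setminus I_0\,,\qquad S_2=\{w\in I\setminus I_0:(w,w)\notin\Lambda\}\,.
\]
By \eqref{eq-WB}, \eqref{eq-WA} and Lemma~\ref{lem-clean}(2), $|S_1|\ge\alpha n-K-3\alpha n/8\ge\alpha n/2$. Suppose that $|S_2|\ge\alpha n/4$. For $i=1,2$, let $\xi_i\in\mathbb R^{I\times I}$ be the unit vector equal to $|S_i|^{-1/2}$ at the coordinates $(u,u)$, $u\in S_i$, and to zero elsewhere. For $u\in S_1$ and $w\in I$ we have
\[
T_{(u,u),(w,w)}=\tfrac1n\,\mu_uA_{u,w}B_{u,w}\mu_w\,.
\]
Since $\gamma/2\le\mu_u\le1$ on $S_1\cup S_2$, Lemma~\ref{lem-clean}(1) gives
\[
\xi_1^\top T\xi_2\ge\frac{\rho\gamma^2\sqrt{|S_1||S_2|}}{4n}-n^{-0.1}\ge\frac{\alpha\rho\gamma^2}{4\sqrt8}-n^{-0.1}\ge\kappa\,.
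\]
As $S_1\subset W_A$, it follows that $\sum_{u\in W_A}\|T_{[u]}\xi_2\|^2\ge\kappa^2$. By Lemma~\ref{lem-filter} and \eqref{eq-constants},
\[
2\lambda(1+\xi_2^\top Z\xi_2)\ge\sum_{u\in W_A}\xi_2^\top G_u\xi_2\ge\frac{\kappa^2}{36\lambda\delta}=4\lambda\,,
\]
so $\xi_2^\top Z\xi_2\ge1$. On the other hand, the top eigenvalue of a principal submatrix of $Z$ is at most its trace, so
\[
\xi_2^\top Z\xi_2\le\sum_{w\in S_2}Z_{(w,w),(w,w)}<|S_2|/n\le1\,.
\]
This is a contradiction. Thus $|S_2|<\alpha n/4$, and at least $\alpha n-K-\alpha n/8-\alpha n/4\ge\alpha n/2$ vertices $u\in\mathsf C$ have $(u,u)\in\Lambda$. \qed

\subsection{Proof of Proposition~\ref{prop-beats}}

We need two facts about the uncorrupted overlaps. They are proved in Sections~\ref{app-sep} and~\ref{app-vote}.

\begin{lemma}\label{lem-sep}
Let $\sigma\ne\id$ and $D=D(\sigma)$, and let $W\subset[n]$ be nonempty with $\max(|W|,|D|)\ge4$. With probability at least $1-2\exp(-\rho^2|W||D|/256)$,
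\begin{equation}\label{eq-sep}
\ov_{\id}(W,D)>\tfrac\rho2|W||D|>\ov_\sigma(W,D)\,.
\end{equation}
In particular, if $|W|=\ell$, then \eqref{eq-sep} fails with probability at most $2n^{-2|D|}$.
\end{lemma}

\begin{lemma}\label{lem-vote}
Let $\sigma\ne\id$, and let $(X_u,Y_u)$, $u\in D(\sigma)$, be independent standard bivariate normal vectors with correlation $\rho$. Then
\[
q(\sigma):=\PP\Big(\sum_uX_uY_u>\sum_uX_uY_{\sigma(u)}\Big)\ge\frac12+2\epsilon_*\,,
\]
with equality if $\sigma$ is a transposition.
\end{lemma}

Consider first the permutations $\sigma\ne\id$ for which $D=D(\sigma)$ has size at most $\sqrt n$. The events $\{\ov_{\id}(w,D)>\ov_\sigma(w,D)\}$, $w\notin D$, involve disjoint sets of edges. They are therefore independent, and each has probability $q(\sigma)$. By Hoeffding's inequality, at least $q(\sigma)(n-|D|)-n^{0.8}$ of them occur, except with probability $\exp(-2n^{0.6})$. There are at most $n^{\sqrt n}$ such $\sigma$, so with probability $1-o(1)$ this holds for all of them.

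If $w\notin D\cup Q\cup R$, then $\sigma(w)=w$, and by \eqref{eq-ov-clean} the corruption changes neither overlap. Hence, for every corruption,
\begin{equation}\label{eq-votes}
\#\{w:\ov'_{\id}(w,D)>\ov'_\sigma(w,D)\}\ge(q(\sigma)-2\epsilon)n-2n^{0.8}\,.
\end{equation}
If $\epsilon<\epsilon_*$, Lemma~\ref{lem-vote} gives $q(\sigma)-2\epsilon\ge\frac12+2(\epsilon_*-\epsilon)$. If $|D|>d_0$, Lemma~\ref{lem-sep} with $W=\{w\}$, $w\notin D$, gives $q(\sigma)\ge1-\frac{1-4\epsilon}4$, and so $q(\sigma)-2\epsilon\ge\frac12+(\frac14-\epsilon)$. In both cases the right side of \eqref{eq-votes} exceeds $n/2$, and $\id$ beats $\sigma$.

Now consider the permutations with $|D|>\sqrt n$. By Lemma~\ref{lem-sep}, \eqref{eq-sep} holds for all of them and all $W$ of size $\ell$, except with probability at most
\[
n^\ell\sum_{d>\sqrt n}n^d\cdot2n^{-2d}=o(1)\,.
\]
The overlap is additive in $W$. So on this event fewer than $\ell$ vertices $w$ have $\ov_{\id}(w,D)<\rho|D|/2$, and fewer than $\ell$ have $\ov_\sigma(w,D)\ge\rho|D|/2$. By \eqref{eq-ov-clean}, the count in Definition~\ref{def-beats} is at least $(1-2\epsilon)n-\ell$ for $\id$ and at most $2\epsilon n+\ell$ for $\sigma$. Since $\epsilon<\frac14$, $\id$ beats $\sigma$. \qed

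\subsection{Proof of Theorem~\ref{thm-lower}}

All three lower bounds come from one coupling, constructed in Section~\ref{app-coupling}.

\begin{lemma}\label{lem-coupling}
Let $\pi\in\mathfrak S_n$, let $\tau$ be a product of $k\ge1$ disjoint transpositions, and let $D=D(\tau)$. There is a coupling of $(A,B)\sim\PP_\pi$, $(\widetilde A,\widetilde B)\sim\PP_{\pi\circ\tau}$ and a random set $\mathcal J=\mathcal J_A\sqcup\mathcal J_B\subset[n]\setminus D$ with the following properties.
\begin{enumerate}
\item[(1)] $A$ and $\widetilde A$ differ only on edges joining $D$ to $D\cup\mathcal J_A$. Also, $B$ and $\widetilde B$ differ only on edges joining $\pi(D)$ to $\pi(\mathcal J_B)$.
\item[(2)] $|\mathcal J_A|,|\mathcal J_B|\le\lceil|\mathcal J|/2\rceil$ and $|\mathcal J|\sim\operatorname{Bin}(n-2k,\nu_k)$, where $\nu_1=4\epsilon_*$ and $\nu_k^2\le1-(1-\rho^2)^k$.
\end{enumerate}
\end{lemma}

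Let $\mathcal G$ be the event that $2k+\lceil|\mathcal J|/4\rceil\le\epsilon n$. Split each of $\mathcal J_A,\mathcal J_B$ into two halves of size at most $\lceil|\mathcal J|/4\rceil$. Let $A'$ agree with $\widetilde A$ on the edges inside $D$ and on those joining $D$ to the first half of $\mathcal J_A$, and with $A$ elsewhere. Let $B'$ agree with $\widetilde B$ on the edges joining $\pi(D)$ to the image under $\pi$ of the first half of $\mathcal J_B$, and with $B$ elsewhere. On $\mathcal G$, the pair $(A',B')$ is an $\epsilon$-corruption of both $(A,B)$ and $(\widetilde A,\widetilde B)$.

Fix $\tau$, draw $\pi$ uniformly, and draw the coupling. Let an independent fair coin decide whether the true instance is $(\pi,A,B)$ or $(\pi\circ\tau,\widetilde A,\widetilde B)$. Reveal $(A',B')$ on $\mathcal G$, and the true matrices otherwise. The true instance follows the model with $\pi_*$ uniform, and the conditional law of the revealed pair given the true instance is an $\epsilon$-adversary. On $\mathcal G$ the revealed pair does not depend on the coin. Since $\dist(\pi,\pi\circ\tau)=2k$, every estimator satisfies
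\begin{equation}\label{eq-two-point}
\PP\big(\dist(\widehat\pi,\pi_*)\ge k\big)\ge\tfrac12\PP(\mathcal G)\,.
\end{equation}

For Item (1), take $k=1$, so that $|\mathcal J|\sim\operatorname{Bin}(n-2,4\epsilon_*)$. Then $\PP(\mathcal G)\to1$ if $\epsilon>\epsilon_*$, and $\PP(\mathcal G)\to\frac12$ by the central limit theorem if $\epsilon=\epsilon_*$.

For Item (2) with $k$ fixed, we have $\nu_k<1\le4\epsilon$, so $\PP(\mathcal G)\to1$. If $\epsilon>\frac14$ and $k=\lfloor(4\epsilon-1)n/6\rfloor-1$, then $\mathcal G$ always holds, because
\[
2k+\lceil(n-2k)/4\rceil\le n/4+3k/2+1\le\epsilon n\,.
\]

For Item (3), the adversary draws $\tau$ uniformly among the $\Theta(n^{2k})$ products of $k$ disjoint transpositions and applies the coupling with $\pi=\pi_*$. If $2k+\lceil|\mathcal J|/2\rceil\le\epsilon n$, it reveals $(\widetilde A,\widetilde B)$, which is then an $\epsilon$-corruption. Otherwise it reveals $(A,B)$. The first case has probability $1-o(1)$, since $\nu_k<1\le2\epsilon$. Given $\tau$, the permutation $\widetilde\pi=\pi_*\circ\tau$ is uniform and $(\widetilde A,\widetilde B)\sim\PP_{\widetilde\pi}$. So $(\widetilde\pi,\widetilde A,\widetilde B)$ is independent of $\tau$. A list of size $n^k$ computed from $(\widetilde A,\widetilde B)$ therefore contains $\pi_*=\widetilde\pi\circ\tau$ with probability $O(n^{-k})$. \qed

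\begin{remark}
For $\epsilon<\frac14$, \eqref{eq-two-point} forces $k$ errors with probability at least $\frac12-o(1)$ whenever $(1-\rho^2)^k>1-16\epsilon^2$. Hence the bound $d_0$ in Theorem~\ref{thm-main}(2) is optimal up to an absolute constant factor in the range $\rho\le\frac14$, $\frac18\le\epsilon<\frac14$.
\end{remark}

\section{Conclusions and open problems}

We have found the thresholds for exact recovery, bounded-error recovery and list recovery under principal minor corruption, and attained each of them in polynomial time. Several questions remain.

\underline{Beyond one quarter.} For $\epsilon>\frac14$ a linear number of errors is unavoidable. We have not determined the largest fraction of vertices that can still be matched.

\underline{Running time.} We did not optimize the exponent $C$. Low-degree evidence in related models \cite{DDL25,HJLL26} suggests that it must grow as $\rho\to0$, even without corruption. It would be interesting to know whether tolerating every $\epsilon<\epsilon_*$ makes it grow faster.

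\underline{Other graph models.} The value of $\epsilon_*$ and the proof of Lemma~\ref{lem-vote} are specific to Gaussian weights. We leave open the corresponding threshold for dense correlated Erd\H{o}s-R\'enyi graphs.

\appendix

\section{Supplementary proofs in Section~\ref{sec-alg}}

\subsection{Proof of Lemma~\ref{lem-filter}}\label{app-filter}

In every round we have $c_u\ge0$ and
\begin{equation}\label{eq-round}
\lambda^{-1}\sum_ua_uc_u=\tr Z+\tr P>\theta+\tr P\,.
\end{equation}
So $c_{\max}>0$, the weights stay in $[0,1]$, and at least one positive weight becomes zero. Hence there are at most $n$ rounds. At the end, $\tr Z\le\theta$ and
\[
\sum_{u\in W}G_u\preceq2\sum_ua_uG_u\preceq2\lambda(\II+Z)\,.
\]
For $S$ as in the statement, \eqref{eq-round} shows that in every round
\[
\sum_{u\in S}a_uc_u\le\tr\Big(P\Big(\sum_{u\in S}G_u-\II\Big)\Big)+\tr P\le\theta+\tr P\le\lambda^{-1}\sum_ua_uc_u\,.
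\]
The index $u$ loses weight $a_uc_u/c_{\max}$ in that round. So $S$ bears at most a $1/\lambda$ share of the total loss, which is at most $n$ over the whole run. Each element of $S\setminus W$ has lost more than $\frac12$. Therefore $|S\setminus W|\le2n/\lambda=\alpha n/8$. \qed

\subsection{Proof of Lemma~\ref{lem-list}}\label{app-list}

Take $\pi_*=\id$. The number of sets $W$ of size $\ell$ contained in a block is at most $n2^b\le n^{d_1}$. By Lemma~\ref{lem-sep}, \eqref{eq-sep} holds for all these $W$ and all $\sigma$ with $|D(\sigma)|>d_1$, except with probability at most
\[
n^{d_1}\sum_{d>d_1}n^d\cdot2n^{-2d}=O(1/n)\,.
\]
We work on this event.

Since $|\Lambda|\le rn$, the algorithm skips at most $\alpha n/(8b)$ blocks, which together contain at most $\alpha n/8$ vertices. By \eqref{eq-many}, the other blocks contain at least $3\alpha n/8$ vertices $u\in\mathsf C$ with $(u,u)\in\Lambda$. There are at most $3n/(2b)$ blocks, so some block that is not skipped contains at least $\alpha b/4\ge\ell$ such vertices. Hence the algorithm examines a partial matching $\{(w,w):w\in W\}$ with $W\subset\mathsf C$.

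Let $\sigma$ be the maximizer found for this partial matching, and let $D=D(\sigma)$. The identity is also an extension, and $\sigma$ fixes $W$ pointwise. So \eqref{eq-ov-clean} gives
\[
0\le\ov'_\sigma(W,[n])-\ov'_{\id}(W,[n])=\ov_\sigma(W,D)-\ov_{\id}(W,D)\,.
\]
By \eqref{eq-sep} this forces $|D|\le d_1$, so $\id$ is recorded. \qed

\section{Supplementary proofs in Section~\ref{sec-analysis}}

\subsection{Proof of Lemma~\ref{lem-clean}}\label{app-clean}

Let $G$ be a symmetric $m\times m$ matrix with zero diagonal and independent standard normal entries above the diagonal. We use the standard bound
\begin{equation}\label{eq-wigner}
\PP(\|G\|_{\op}>2\sqrt m+t)\le2e^{-t^2/4}\qquad\text{for }t\ge0\,.
\end{equation}
Indeed, with independent $\mathcal N(0,2)$ diagonal entries the expected top eigenvalue is at most $2\sqrt m$ \cite[Theorem~II.11]{DS01}. By Jensen's inequality, removing the diagonal does not increase this expectation. Gaussian concentration then gives \eqref{eq-wigner}.

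\subsubsection{Proofs of Items (1) and (2)}

The bound on $\|B\|_{\op}$ follows from \eqref{eq-wigner}. The symmetric matrix $H=A\circ B-\rho(\mathbb J-\II)$ has zero diagonal, and its entries above the diagonal are independent and centered, with bounded fourth moments. A closed walk of length four contributes to $\EE\tr H^4$ only if it visits at most three vertices. So $\EE\tr H^4=O(n^3)$, and $\|H\|_{\op}\le n^{0.8}$ with probability $1-o(1)$. This proves Item (1).

Fix $\mathsf U$. The variables $\mu_u$, $u\in I$, are independent, with mean $\gamma$ and variance at most $1/K$. Since $\delta\le\alpha\gamma$, Chebyshev's inequality gives
\[
\PP(\mu_u<\gamma/2)\le\frac4{K\gamma^2}\le\frac\alpha{100}\,.
\]
By Hoeffding's inequality, $\PP(|I_0|>\alpha n/8)\le e^{-\Omega(n)}$. A union bound over the at most $n^K$ sequences $\mathsf U$ proves Item (2).

\subsubsection{Proof of Item (3)}

Fix $\mathsf U$ and write $A_I=A_{I\times I}$. The vectors $x_u=(\sgn A_{u_i,u})_{i\le K}$, $u\in I$, are independent and uniform on $\{\pm1\}^K$, and they are independent of $A_I$. Let $L_{u,v}=\langle x_u,x_v\rangle/K$, and let $\mathcal D$ be the diagonal operator $Y\mapsto L\circ Y$. Since $|L_{u,v}|\le1$ and $L_{u,u}=1$, the operator $\mathcal D$ is a contraction in Frobenius norm and preserves traces. Also
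\[
\frac1{K^2}\sum_{i,j}\mathcal A_{ij}\otimes\mathcal A_{ij}=\frac1n\,\mathcal D(A_I\otimes A_I)\mathcal D\,.
\]
From $\EE[A_{u,w}A_{v,z}]=\mathbf 1_{\{u\ne w\}}(\mathbf 1_{\{u=v,w=z\}}+\mathbf 1_{\{u=z,w=v\}})$ we get
\[
\EE[A_IYA_I]=(\tr Y)\II+Y^\top-2\operatorname{diag}(Y)\,,
\]
and the map $Y\mapsto Y^\top-2\operatorname{diag}(Y)$ is an isometry. Put
\[
\Delta=\mathcal D\big(A_I\otimes A_I-\EE[A_I\otimes A_I]\big)\mathcal D\,.
\]
Then the left side of \eqref{eq-expanding} is at most
\[
\frac{1+\|\Delta\|_{\op}}n\,\|Y\|_{\Fop}\|Y'\|_{\Fop}+\frac{|\tr Y|\,|\tr Y'|}n\,.
\]
We have $|I|\le n$ and $20/\sqrt K\le\delta$. By a union bound over $\mathsf U$, it therefore suffices to prove
\begin{equation}\label{eq-Delta}
\PP\big(\|\Delta\|_{\op}>19n/\sqrt K\big)\le n^{-\omega(1)}\,.
\end{equation}

Let $p=2\lceil(\log n)^2\rceil$, and let $\bar A_I$ be an independent copy of $A_I$. The matrices $G=(A_I+\bar A_I)/\sqrt2$ and $H=(A_I-\bar A_I)/\sqrt2$ are independent copies of $A_I$, independent of $\mathcal D$, and
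\[
A_I\otimes A_I-\bar A_I\otimes\bar A_I=G\otimes H+H\otimes G\,.
\]
By Jensen's inequality and the triangle inequality,
\begin{equation}\label{eq-decouple}
\EE\|\Delta\|_{\op}^p\le2^p\,\EE\|\mathcal D(G\otimes H)\mathcal D\|_{\op}^p\le2^p\,\EE\tr\big[(\mathcal D(G\otimes H)\mathcal D)^p\big]\,.
\end{equation}
For $\mathbf w=(w_1,\ldots,w_p)\in I^p$, let $V(\mathbf w)$ be the set of its entries. Let $h(\mathbf w)=\EE\prod_{i=1}^pG_{w_i,w_{i+1}}$, where $w_{p+1}=w_1$. This is a product of Gaussian moments, so $h(\mathbf w)\ge0$. Expanding the trace gives
\begin{equation}\label{eq-trace}
\EE\tr\big[(\mathcal D(G\otimes H)\mathcal D)^p\big]=\sum_{\mathbf w,\mathbf z\in I^p}h(\mathbf w)h(\mathbf z)\,\EE\prod_{i=1}^pL_{w_i,z_i}^2\,.
\end{equation}
For each $w\in V(\mathbf w)\setminus V(\mathbf z)$, keep one factor $L_{w_i,z_i}^2$ with $w_i=w$. Bound all other factors by $1$. Given $(x_z)_{z\in V(\mathbf z)}$, the kept factors are independent, each with mean $1/K$. Hence
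\[
\EE\prod_{i=1}^pL_{w_i,z_i}^2\le K^{-|V(\mathbf w)\setminus V(\mathbf z)|}=\PP\big(V(\mathbf w)\subset S_{\mathbf z}\big)\,,
\]
where $S_{\mathbf z}$ is an auxiliary random set that contains $V(\mathbf z)$, and contains each other element of $I$ independently with probability $1/K$. Summing over $\mathbf w$, we see that \eqref{eq-trace} is at most
\begin{equation}\label{eq-sub}
\sum_{\mathbf z}h(\mathbf z)\,\EE\tr\big[(G_{S_{\mathbf z}\times S_{\mathbf z}})^p\big]\,.
\end{equation}

By \eqref{eq-wigner}, a fixed set $S\subset I$ satisfies $(\EE\|G_{S\times S}\|_{\op}^p)^{1/p}\le2\sqrt{|S|}+O(\sqrt p)$. So $\EE\tr[(G_{S\times S})^p]$ is always at most $n(3\sqrt n)^p$, and it is at most $n(3\sqrt{n/K})^p$ when $|S|\le2n/K$. Uniformly in $\mathbf z$, we have $\PP(|S_{\mathbf z}|>2n/K)\le e^{-\Omega(n)}\le K^{-p/2}$. Thus each expectation in \eqref{eq-sub} is at most $2n(3\sqrt{n/K})^p$. Also $\sum_{\mathbf z}h(\mathbf z)=\EE\tr G^p\le n(3\sqrt n)^p$. Combining these bounds with \eqref{eq-decouple} gives
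\[
\EE\|\Delta\|_{\op}^p\le2n^2\big(18n/\sqrt K\big)^p\,.
\]
By Markov's inequality, the probability in \eqref{eq-Delta} is at most $2n^2(18/19)^p=n^{-\omega(1)}$. \qed

\subsection{Proof of Lemma~\ref{lem-singular}}\label{app-singular}

Let $X_1,\ldots,X_k$ and $X'_1,\ldots,X'_k$ be orthonormal right and left singular vectors for the $k$ largest singular values, viewed as $N\times N$ matrices. Stack them vertically into $kN\times N$ matrices $\mathbf X$ and $\mathbf X'$. Let $\mathbf A_i$ be block diagonal with $k$ copies of $\mathcal A_i$.

Take a thin singular value decomposition $\mathbf X=U\Sigma V^\top$, and put $F=U\Sigma^{1/2}$, $H=V\Sigma^{1/2}$ and $Y=FF^\top$. Then
\[
\mathbf X=FH^\top\,,\qquad Y^2=\mathbf X\mathbf X^\top\,,\qquad\|Y\|_{\Fop}^2=\|HH^\top\|_{\Fop}^2=\tr\Sigma^2=k\,.
\]
Define $F',H',Y'$ from $\mathbf X'$ in the same way. Writing $s_k$ for the singular value in the statement, we have
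\begin{align}
ks_k&\le\frac1m\sum_i\langle\mathbf X',\mathbf A_i\mathbf X\mathcal B_i^\top\rangle=\frac1m\sum_i\big\langle F'^\top\mathbf A_iF,\,H'^\top\mathcal B_iH\big\rangle\nonumber\\
&\le\Big(\frac1m\sum_i\|F'^\top\mathbf A_iF\|_{\Fop}^2\Big)^{1/2}\Big(\frac1m\sum_i\|H'^\top\mathcal B_iH\|_{\Fop}^2\Big)^{1/2}\,.\label{eq-CS}
\end{align}
For the second factor,
\[
\|H'^\top\mathcal B_iH\|_{\Fop}^2=\langle H'H'^\top,\mathcal B_iHH^\top\mathcal B_i^\top\rangle\le\beta^2k\,.
\]
For the first factor, split $Y$ into $N\times N$ blocks $Y_{jl}$, $j,l\in[k]$, and let $\Gamma$ be the $k\times k$ matrix with entries $\tr Y_{jl}$. Define $\Gamma'$ from $Y'$ likewise. Applying \eqref{eq-expanding} to each block, and then Cauchy-Schwarz, gives
\[
\frac1m\sum_i\|F'^\top\mathbf A_iF\|_{\Fop}^2=\sum_{j,l}\frac1m\sum_i\langle Y'_{jl},\mathcal A_iY_{jl}\mathcal A_i^\top\rangle\le\delta k+\frac{\|\Gamma\|_{\Fop}\|\Gamma'\|_{\Fop}}N\,.
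\]

It remains to bound $\Gamma$. For a unit vector $c\in\mathbb R^k$, let $P$ be the $kN\times N$ matrix with blocks $c_j\II$. Then $c^\top\Gamma c=\langle P,YP\rangle\ge0$, and
\[
\langle P,YP\rangle\le\sqrt N\,\|YP\|_{\Fop}=\sqrt N\,\|\mathbf X^\top P\|_{\Fop}=\sqrt N\,\Big\|\sum_jc_jX_j\Big\|_{\Fop}=\sqrt N\,,
\]
where the last step uses orthonormality. Thus $0\preceq\Gamma\preceq\sqrt N\,\II$. Since $\Sigma$ has only $N$ diagonal entries, $\tr\Gamma=\tr\Sigma\le\sqrt{Nk}$. Hence $\|\Gamma\|_{\Fop}^2\le N\sqrt k$, and the same bound holds for $\Gamma'$. Substituting into \eqref{eq-CS} gives $k^2s_k^2\le(\delta k+\sqrt k)\beta^2k$, as required. \qed

\subsection{Proof of Lemma~\ref{lem-sep}}\label{app-sep}

Put $k=|W||D|$, so that $\min(|W|,|D|)\le k/4$. For an edge $e$, let $c_e\in\{0,1,2\}$ count the pairs $(w,u)\in W\times D$ with $\{w,u\}=e$. Let $X=(A_e)$ and $Y=(B_e)$ be the vectors of edge weights. For $\pi\in\{\id,\sigma\}$,
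\[
\ov_\pi(W,D)=\sum_ec_eA_eB_{\pi(e)}=X^\top\Theta Y\,,
\]
where $\Theta$ is the product of $\operatorname{diag}(c_e)$ and a permutation matrix. Thus $\|\Theta\|_{\op}\le2$ and $\|\Theta\|_{\Fop}^2\le2k$.

The mean of $\ov_\pi(W,D)$ is $\rho\sum_{e:\pi(e)=e}c_e$. For $\pi=\id$ this equals $\rho(k-|W\cap D|)\ge3\rho k/4$. For $\pi=\sigma$, a pair $(w,u)\in W\times D$ contributes only if $\sigma$ exchanges $w$ and $u$. So the mean is at most $\rho\min(|W|,|D|)\le\rho k/4$.

Write $X=P_1g$ and $Y=P_2g$, where $g$ is a standard Gaussian vector and $P_1,P_2$ have orthonormal rows. Then $X^\top\Theta Y=g^\top Sg$, where $S$ is the symmetric part of $P_1^\top\Theta P_2$. In particular $\|S\|_{\op}\le2$ and $\|S\|_{\Fop}^2\le2k$. Diagonalizing $S$ and using $-\frac12\log(1-2x)-x\le2x^2$ for $|x|\le\frac14$, we obtain
\[
\log\EE\exp\big(t(g^\top Sg-\tr S)\big)\le4t^2k\qquad\text{for }|t|\le\tfrac18\,.
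\]
Taking $t=\pm\rho/32$ shows that a deviation from the mean of at least $\rho k/4$ in a given direction has probability at most $\exp(-\rho^2k/256)$. We apply this to the lower tail for $\id$ and to the upper tail for $\sigma$. \qed

\subsection{Proof of Lemma~\ref{lem-vote}}\label{app-vote}

Let $P$ be the permutation matrix with $(PY)_u=Y_{\sigma(u)}$. Write $X=\rho Y+\sqrt{1-\rho^2}\,X'$, where $X'$ is standard Gaussian and independent of $Y$. Then
\[
\langle X,Y-PY\rangle=\tfrac\rho2\|Y-PY\|^2+\sqrt{1-\rho^2}\,\langle X',Y-PY\rangle\,.
\]
Conditioning on $Y$ gives
\[
q(\sigma)=\PP\Big(g_0<\tfrac t2\|Y-PY\|\Big)\,,\qquad t=\frac\rho{\sqrt{1-\rho^2}}\,,
\]
where $g_0$ is standard normal and independent of $Y$. We have $\|Y-PY\|^2=Y^\top(2\II-P-P^\top)Y$. A cycle of $\sigma$ of length $j$ contributes the eigenvalues $2-2\cos(2\pi i/j)$, $0\le i<j$, to this positive semidefinite form. Below, $g_1,g_2$ denote coordinates of $Y$ along orthonormal eigenvectors.

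Suppose that $\sigma$ has a cycle of even length. Then $4$ is an eigenvalue, so $\|Y-PY\|\ge2|g_1|$, with equality for a transposition. By rotational invariance in the plane,
\[
q(\sigma)\ge\PP(g_0<t|g_1|)=\frac12+\frac{\arctan t}\pi=\frac12+\frac{\arcsin\rho}\pi=\frac12+2\epsilon_*\,.
\]

Otherwise $\sigma$ has a cycle of odd length $j\ge3$. The eigenvalue $2+2\cos(\pi/j)\ge3$ then occurs at least twice, so $\|Y-PY\|^2\ge3(g_1^2+g_2^2)$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. With $s=\sqrt3\,t/2$, this gives
\[
2q(\sigma)-1\ge2\PP\Big(g_0<s\sqrt{g_1^2+g_2^2}\Big)-1=\frac s{\sqrt{1+s^2}}=\rho\Big(1+\frac{1-\rho^2}3\Big)^{-1/2}\ge\rho-\frac{\rho(1-\rho^2)}6\,.
\]
The Taylor series of $\frac2\pi\arcsin\rho$ has only odd powers, and its coefficients are nonnegative and sum to $1$. Hence
\[
4\epsilon_*=\tfrac2\pi\arcsin\rho\le\tfrac2\pi\rho+\big(1-\tfrac2\pi\big)\rho^3=\rho-\big(1-\tfrac2\pi\big)\rho(1-\rho^2)\,.
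\]
Since $1-\frac2\pi>\frac16$, we conclude that $2q(\sigma)-1\ge4\epsilon_*$. \qed

\subsection{Proof of Lemma~\ref{lem-coupling}}\label{app-coupling}

After relabeling $B$ we may take $\pi=\id$. Under both $\PP_{\id}$ and $\PP_\tau$, the following parts of the data are independent: the edges disjoint from $D$, the edges inside $D$, and the columns $\zeta_w=((A_{u,w})_{u\in D},(B_{u,w})_{u\in D})$ for $w\notin D$. We leave the first part unchanged. Inside $D$ we put $\widetilde A_{u,v}=A_{\tau(u),\tau(v)}$ and $\widetilde B_{u,v}=B_{u,v}$. Both parts then have the law required by $\PP_\tau$.

Let $P$ be the permutation matrix of $\tau$ on $D$, so that $P=P^\top=P^{-1}$. Under $\PP_{\id}$ a column has density
\[
f(x,y)\propto\exp\Big(-\frac{\|x\|^2+\|y\|^2-2\rho\langle x,y\rangle}{2(1-\rho^2)}\Big)\,,
\]
and under $\PP_\tau$ it has density $\widetilde f(x,y)=f(Px,y)=f(x,Py)$. Each of the maps $(x,y)\mapsto(Px,y)$ and $(x,y)\mapsto(x,Py)$ preserves Lebesgue measure and exchanges $f$ with $\widetilde f$.

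Independently for each $w\notin D$, put $w$ in $\mathcal J$ with probability $(1-\widetilde f(\zeta_w)/f(\zeta_w))_+$. Then $|\mathcal J|\sim\operatorname{Bin}(n-2k,\nu_k)$, where $\nu_k=\int(f-\widetilde f)_+$. Let $\mathcal J_A$ consist of the $\lceil|\mathcal J|/2\rceil$ smallest elements of $\mathcal J$, and let $\mathcal J_B=\mathcal J\setminus\mathcal J_A$. Apply the first map to the columns in $\mathcal J_A$ and the second to those in $\mathcal J_B$. This gives Item (1).

Given $\mathcal J$, the original columns are independent, with density proportional to $(f-\widetilde f)_+$ on $\mathcal J$ and to $\min(f,\widetilde f)$ off $\mathcal J$. Either map turns $(f-\widetilde f)_+$ into $(\widetilde f-f)_+$. Averaging over $\mathcal J$, the new columns are independent with density $\min(f,\widetilde f)+(\widetilde f-f)_+=\widetilde f$. Hence $(\widetilde A,\widetilde B)\sim\PP_\tau$.

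Finally, $f>\widetilde f$ exactly when $\langle x,y\rangle>\langle x,Py\rangle$. This event has probability $q(\tau)$ under $f$ and $1-q(\tau)$ under $\widetilde f$. So $\nu_k=2q(\tau)-1$, and $\nu_1=4\epsilon_*$ by Lemma~\ref{lem-vote}. In an orthonormal eigenbasis of $P$, the densities $f$ and $\widetilde f$ are products that differ in $k$ factors. These factors are standard bivariate normal densities with correlations $\rho$ and $-\rho$ respectively, and the integral of their geometric mean is $\sqrt{1-\rho^2}$. Thus $\int(f\widetilde f)^{1/2}=(1-\rho^2)^{k/2}$. By Cauchy-Schwarz,
\[
\nu_k^2=\frac14\Big(\int|f-\widetilde f|\Big)^2\le\frac14\int\big(f^{1/2}-\widetilde f^{1/2}\big)^2\int\big(f^{1/2}+\widetilde f^{1/2}\big)^2=1-(1-\rho^2)^k\,.
\]
This proves Item (2). \qed

\end{document}
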